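# NEAR-CRITICAL EVENT TRIGGERING MAKES MOMENTUM-GRADIENT TRACKING A GLOBAL OPTIMIZER FOR SCALAR AND ROTATED SEPARABLE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

This paper shows that the event-triggered momentum-gradient tracking algorithm ET-DMGing can pass local minima of any depth, without noise or function values. The triggering threshold is placed just below its critical value, the gains are small, and the agents start from two suitably chosen states. The local objectives may be nonconvex and have Lipschitz gradients and Hessians. The update and triggering rules are unchanged on regular bipartite networks; on other connected networks they run on a spanning tree with degree weights. Firstly, we prove exact linear convergence to the global minimizer for every scalar objective with quadratic growth. The same holds in any dimension if the objective is also separable in an unknown orthonormal basis and the initial direction is generic. With a random direction, the number of broadcasts is polynomial in the dimension with high probability. Secondly, for a strongly convex objective perturbed by bounded ridge functions, the agents reach an error that depends on the heights of the perturbations and not on their slopes. Finally, we prove that the same algorithm is trapped if the agents communicate at every iteration.

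Keywords: gradient tracking, event-triggered mechanism, momentum, global optimization, multi-agent systems

Classification: 90C26, 68W15, 93A16

## 1. INTRODUCTION

Gradient tracking allows a network of agents to minimize a strongly convex sum exactly, at a linear rate and with a fixed step size [9]. Its event-triggered versions [2, 5] save communication by reusing the last broadcast values until they become too inaccurate. Wang, Tan and Nan [16] proposed ET-DMGing, which tracks a momentum gradient and pools the state error and the tracking error in a single triggering test. In these works the triggering error is a disturbance, and the threshold is kept small so that it does little harm.

A stated aim of [16] is to keep the agents out of shallow local optima. Its analysis assumes strong convexity, so this aim remains unproved. Known nonconvex results do not settle it. Event-triggered methods converge to stationary points, and to global minimizers under the Polyak–Łojasiewicz condition, which excludes spurious local minima [17]. Gradient tracking and the heavy-ball method [11] avoid strict saddles under random initialization or perturbation [4, 12, 15], but may still stop at a poor local minimum. Gradient descent with a large step can leave small wells, but it then approaches a distribution and not a minimizer [8]. Distributed methods with global guarantees use additional tools. Annealing [13] injects noise and converges in probability. The univariate method in [7] samples function values and exchanges Chebyshev coefficients to reach a prescribed accuracy.

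On the other hand, smoothing an objective over a shrinking window is a classical idea, and our analysis builds on it. Graduated optimization [6] assumes that the successive smoothed problems are locally strongly convex around nearby minimizers. Arıkan, Burachik and Kaya [1] use the uniform (Steklov) average that also appears below, and prove global convergence for quartic polynomials. In control, an added dither smooths a nonlinearity [18], and a slowly vanishing dither gives global extremum seeking under a condition on a bifurcation diagram [14].

This paper shows that ET-DMGing performs such a smoothing by itself. Near the critical threshold, an agent stays silent until it has almost reached the last broadcast position of its neighbors. Two groups of agents therefore keep exchanging places along a slowly shrinking segment. They move at nearly constant speed, so in one dimension their accumulated gradients compare the objective at the two ends. The segment drifts toward the lower end and cannot lose the global minimizer.

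The main contributions are as follows. They assume Lipschitz local gradients and Hessians, the weights of Section 2.2, and the parameters and initial states of Section 3.

(1) For every scalar objective with quadratic growth, all agents converge linearly to the global minimizer, whatever the number and depth of the other local minima (Theorem 4.3). For a generic initial direction, the theorem also covers objectives on $\mathbb R^d$ with quadratic growth that are separable in an unknown orthonormal basis. Only the sum of the local objectives needs this structure. To our knowledge, this is the first such guarantee for a noise-free gradient tracking method.

(2) For a strongly convex function plus bounded ridge functions in arbitrary directions, the agents reach an error that is independent of the slopes of the ridges (Theorem 4.5).

(3) Silence between broadcasts is essential. With threshold zero and all else unchanged, the network average stays near a strict local minimizer at which it starts, once the gains are small (Proposition 5.1).

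Section 2 gives the model, and Section 3 the parameters. Section 4 contains the convergence proofs. Section 5 gives the comparison with communication at every iteration, and Section 6 concludes.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Notations description

The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The letter $k$ counts iterations, and $t$ counts sweeps, which are defined in Section 4. A number $K\ge 8$ will bound the problem data. In Section 4, $O(X)$ denotes a quantity of norm at most $K^{q'}X$, where $q'$ is an absolute constant.

### 2.2. Network model

**Assumption 2.1.** (Connectivity) The network is an undirected connected graph with $n\ge2$ agents.

The agents use the edges of a connected bipartite spanning subgraph, for example a spanning tree. In this subgraph, agent $i$ has neighbor set $N_i$, degree $d_i$ and color $\chi_i\in\{-1,1\}$, and neighbors have opposite colors. For $v=(v_1,\dots,v_n)$, put

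$$(\mathcal Lv)_i=v_i-\frac1{d_i}\sum_{j\in N_i}v_j,\qquad \pi_i=\frac{d_i}{\sum_jd_j}\ge n^{-2},\qquad \|v\|^2=\sum_i\pi_i|v_i|^2 .$$

The operator $\mathcal L$ is self-adjoint for this norm, with $\mathcal L\mathbf 1=0$, $\mathcal L\chi=2\chi$ and $\sum_i\pi_i\chi_i=0$. Its other eigenvalues lie in $[n^{-3},2-n^{-3}]$. Indeed, the smallest nonzero eigenvalue is at least $1/(\text{diameter}\cdot\sum_jd_j)$ [3, Lemma 1.9], and multiplication by $\chi$ exchanges the eigenvalues $\lambda$ and $2-\lambda$.

### 2.3. Distributed optimization

Agent $i$ knows a function $f_i^0$ and works with $f_i=f_i^0/(n\pi_i)$. The problem is

$$\min_{x\in\mathbb R^d}F(x),\qquad F=\frac1n\sum_{i=1}^nf_i^0=\sum_{i=1}^n\pi_if_i. \tag{1}$$

**Assumption 2.2.** (Smoothness) Each $\nabla f_i$ is $\Lambda$-Lipschitz and each $\nabla^2f_i$ is $H$-Lipschitz.

We say that $F$ has *quadratic growth* if, for some $x^*$ and $\mu>0$,

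$$F(x)\ge F(x^*)+\frac\mu2|x-x^*|^2\quad\text{for all }x. \tag{2}$$

This holds whenever the global minimizer is unique and nondegenerate and $\liminf_{|x|\to\infty}F(x)/|x|^2>0$. It allows any number of other local minima.

### 2.4. ET-DMGing algorithm

Agent $i$ stores a state $x_i$, a momentum gradient $g_i$ and a tracker $y_i$. Write $z_i=(x_i,y_i)$, and let $\hat z_i=(\hat x_i,\hat y_i)$ be its last broadcast value, called its held value. The updates are

$$\begin{aligned}
x_i(k+1)&=x_i(k)-h(\mathcal L\hat x(k))_i-\alpha y_i(k),\\
g_i(k+1)&=(1-\beta)g_i(k)+\beta\nabla f_i(x_i(k+1)),\\
y_i(k+1)&=y_i(k)-h(\mathcal L\hat y(k))_i+g_i(k+1)-g_i(k).
\end{aligned} \tag{3}$$

Agent $i$ broadcasts $\hat z_i(k+1)=z_i(k+1)$ if

$$|z_i(k+1)-\hat z_i(k)|^2\ \ge\ \frac{\sigma^2}{d_i}\sum_{j\in N_i}|\hat z_j(k)-\hat z_i(k)|^2 . \tag{4}$$

Otherwise $\hat z_i(k+1)=\hat z_i(k)$. On a regular bipartite graph of degree $d_0$, these are exactly the update and triggering rules of [16, Algorithm 1], with consensus gain $h/d_0$ and $\gamma_1=\gamma_2=\sigma^2/h$.

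### 2.5. Segment averages

For a center $m$ and a half-length vector $w$, define

$$A_i(m,w)=\frac12\int_{-1}^1\nabla f_i(m+sw)\,ds,\qquad A=\sum_i\pi_iA_i .$$

These averages are even in $w$. A ridge function has the form $r(\langle v,x\rangle)$. If $\langle v,w\rangle\neq0$, the segment average of its gradient is

$$v\,\frac{r(\langle v,m+w\rangle)-r(\langle v,m-w\rangle)}{2\langle v,w\rangle}. \tag{5}$$

The next property says that the averaged gradient pushes the center back whenever it is about to move too far from $x^*$.

**Definition 2.3.** Let $\nabla F(x^*)=0$, $|e|=1$ and $c_*\ge0$. The function $F$ is *$(K,e)$-bracketed around $x^*$ above scale $c_*$* if there is a norm $|v|_B=\max_{\ell\in B}\langle\ell,v\rangle$, with $B$ compact and $K^{-1}|v|\le|v|_B\le K|v|$, such that

$$|v|_B\le c,\quad\langle\ell,v\rangle\ge\Big(1-\frac1K\Big)c\quad\Longrightarrow\quad\langle\ell,A(x^*+v,ce)\rangle\ge\frac cK \tag{6}$$

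for all $v\in\mathbb R^d$, all $\ell\in B$ and all positive $c\ge c_*$.

## 3. NEAR-CRITICAL ALGORITHM DESIGN

Choose a center $m_0$, a radius $c_0>0$, a unit vector $e$, and numbers

$$K\ge\max\{n^3,\Lambda\},\qquad Q\ge K^q\log^2(3+Hc_0), \tag{7}$$

where $q$ is a sufficiently large absolute constant. Set

$$b=Q^{-2},\quad a=\frac b{16K^4},\quad\eta=\frac a{6K},\qquad h=Q^{-5},\quad\alpha=ah,\quad\beta=bh,\quad\sigma=1-\eta . \tag{8}$$

The initial values are

$$x_i(0)=m_0+\chi_ic_0e,\qquad y_i(0)=\chi_i\sqrt{Q^2-1}\,c_0e,\qquad g_i(0)=0. \tag{9}$$

Since $\sum_i\pi_i(\mathcal Lv)_i=0$ for every $v$, the tracking identity $\sum_i\pi_iy_i(k)=\sum_i\pi_ig_i(k)$ holds for all $k$.

**Algorithm 1** Near-critical ET-DMGing

1. Each agent initializes by (9) and broadcasts $z_i(0)$.
2. For $k=0,1,\dots$, each agent updates by (3) with the fixed parameters (8), and broadcasts if (4) holds.

**Remark 3.1.** The value $\sigma=1$ is critical because, without gradients, the two color classes would then exchange places forever. The proof uses both features introduced in [16]. The momentum filter makes $g_i$ change slowly, so that $z_i$ moves almost on a straight line between broadcasts. The pooled test (4) lets the large tracker component in (9) determine the broadcast times, so that the drift of the center does not cut a sweep short.

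**Remark 3.2.** The resulting broadcasts are nearly periodic, with period about $1/h$. We do not claim an advantage over every time-triggered schedule. The parameters (8) are chosen for a short proof and are very conservative.

## 4. THEORETICAL ANALYSIS

We first describe one exchange of places, called a sweep. We then show that successive sweeps keep the center close to $x^*$. Finally, we verify (6) for two classes of objectives.

Throughout this section, Assumptions 2.1 and 2.2 and (7)–(9) are in force, and $\nabla F(x^*)=0$. The constants in $O(\cdot)$ never depend on $Q$, $t$ or $k$. By (7), we may take $Q$ larger than any fixed power of $K$.

In Lemma 4.1 and the proof of Lemma 4.2 we translate so that $x^*=0$. We also replace $f_i$ by $f_i-\langle\nabla f_i(x^*),\cdot\rangle$ and $g_i$ by $g_i-\nabla f_i(x^*)$. This changes neither $F$, nor the evolution of $z$, nor the tracking identity. After the replacement, $|\nabla f_i(x)|\le\Lambda|x|$.

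At a given iteration, decompose

$$z_i=(m,\bar y)+\chi_i\zeta+\xi_i,\qquad\zeta=(w,p),\qquad\sum_i\pi_i\xi_i=\sum_i\pi_i\chi_i\xi_i=0,$$

and put $R=|\zeta|$ and $c=R/Q$. Initially $m=m_0$, $\bar y=0$, $w=c_0e$, $c=c_0$ and $\xi=0$. Note that $b^2R=bc/Q$.

**Lemma 4.1.** (One sweep) Suppose that at iteration $k_0$ we have $c>0$,

$$\max_i|g_i|\le4K^2c,\qquad\|\xi\|\le44K^3bc,\qquad\max_i|\hat z_i-z_i|\le bc/Q, \tag{10}$$

$$|m|\le Kc,\qquad\max_i|A_i(m,w)|\le2K^2c . \tag{11}$$

Then there is an iteration $k^+\in(k_0,k_0+2/h]$ such that each agent broadcasts once or twice in $(k_0,k^+]$, and $x_i(k)=O(Qc)$ on $[k_0,k^+]$. For some $\rho=1-2\eta+O(b/Q)$, the values at $k^+$ satisfy

$$\begin{aligned}
m^+&=m-a\bar y+O(bc/Q), &\qquad g_i^+&=(1-b)g_i+bA_i(m,w)+O(bc/Q),\\
w^+&=-\rho w+O(bc/Q), & c^+&=\rho c+O(bc/Q).
\end{aligned} \tag{12}$$

Moreover, $(1-3\eta)c\le c^+\le(1-\eta)c$, and (10) holds at $k^+$.

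*Proof.* Quantities without an argument refer to iteration $k_0$. Put $\tau(k)=h(k-k_0)$. By (10), $|\bar y|\le4K^2c$ and $|\xi_i|\le n\|\xi\|=O(bc)$.

*Step 1: an a priori bound.* Let $X(k)$ be the maximum over $i$ of $|x_i(k)|+|y_i(k)|+|g_i(k)|$ and $|\hat x_i(k)|+|\hat y_i(k)|$. Since $a,b,b\Lambda\le1$, one iteration of (3) changes $x_i$, $g_i$ and $y_i$ by at most $3hX(k)$, $2hX(k)$ and $4hX(k)$, respectively. Hence $X(k+1)\le(1+9h)X(k)$, whichever agents broadcast. For $\tau(k)\le2$, all variables are therefore $O(R)$, and $z_i$ and $g_i$ change by $O(hR)$ per iteration.

*Step 2: the first broadcast.* Let $k'$ be the first iteration after $k_0$ at which some agent broadcasts. For $k\le k'$ with $\tau(k)\le2$, summing (3) gives

$$z_i(k)=z_i-\tau(k)\big(2\chi_i\zeta+(\mathcal L\xi)_i\big)+E_i(k), \tag{13}$$

$$E_i(k)=\Big(-ah\sum_{l=k_0}^{k-1}y_i(l),\ \ bh\sum_{l=k_0}^{k-1}\big[\nabla f_i(x_i(l+1))-g_i(l)\big]\Big)+O(b^2R).$$

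The last term accounts for $\hat z-z$. The second component of the displayed pair equals $g_i(k)-g_i$. Step 1 gives $E_i(k)=O(bR)$, so

$$z_i(k)=(m,\bar y)+\chi_i(1-2\tau(k))\zeta+O(bR),\qquad g_i(k)=g_i+O(bR). \tag{14}$$

For neighbors, $|\hat z_j-\hat z_i|=2R+O(bc)$. Take square roots in the test (4) applied to $z_i(k)$. The left side minus the right side is then

$$2(\tau(k)-\sigma)R+O\big(bc+|E_i(k)|\big). \tag{15}$$

Thus $k'$ exists, and $\tau:=\tau(k')$ satisfies $\tau=\sigma+O(b)=1+O(b)$.

*Step 3: sharper estimates.* Let $k\in\{k'-1,k'\}$, so that $\tau(k)=1+O(b)$. Insert (14) into the two sums in $E_i(k)$. They become Riemann sums, with mesh $h\le b$, of functions whose size and Lipschitz constant are $O(R)$. Moreover,

$$\int_0^1(1-2s)\,ds=0,\qquad\int_0^1\nabla f_i\big(m+\chi_i(1-2s)w\big)\,ds=A_i(m,w).$$

It follows that

$$\begin{aligned}
g_i(k)-g_i&=b\,(A_i(m,w)-g_i)+O(b^2R),\\
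E_i(k)&=\big(-a\bar y,\ b\,(A_i(m,w)-g_i)\big)+O(b^2R).
\end{aligned} \tag{16}$$

By (10) and (11), $|E_i(k)|\le10K^2bc+O(bc/Q)$. Expression (15) is nonnegative for some agent at $k'$, and negative for all agents at $k'-1$. Hence

$$\tau=\sigma+O(h+b/Q)=1-\eta+O(b/Q).$$

*Step 4: the broadcast spreads.* Put $k^+=k'+n$, so that $\tau(k^+)\le2$. On $[k',k^+]$, each $z_i$ and $g_i$ moves by $O(nhR)$, which is at most $b^2R/2$ because $h=b^2/Q$. By (14), on this interval

$$z_i(k)=(m,\bar y)-\chi_i\zeta+O(bR).$$

Call an agent *new* once it has broadcast in $[k',k^+]$, and *old* before that. The held value of agent $j$ is $(m,\bar y)+\chi_j\zeta+O(bR)$ while it is old, and $(m,\bar y)-\chi_j\zeta+O(bR)$ when it is new.

Suppose an old agent $i$ has a new neighbor. Their held values differ by $O(bR)$. At the next test of agent $i$, the right side of (4) is therefore at most $(4-4/d_i+O(b))R^2$, while the left side is $(4+O(b))R^2$. Since $d_i\le K$, agent $i$ broadcasts. By connectivity, all agents are new at iteration $k'+n-1$.

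One iteration after an agent becomes new, all its neighbors are new. From then until $k^+$, the right side of its test is $(4+O(b))R^2$ and the left side is at most $b^4R^2$. Hence it broadcasts at most twice. At $k^+$, all held values are within $b^2R/2$ of the current values.

*Step 5: the new values.* By Step 4, formulas (13) and (16), with the time $\tau$, also describe the values at $k^+$ up to $O(b^2R)$. Put $\rho=2\tau-1$. Projection on $\mathbf 1$ gives the formula for $m^+$, and (16) gives the formula for $g_i^+$.

Projection on $\chi$ gives $\zeta^+=-\rho\zeta+O(bc)$, and hence the formula for $c^+$. The term $-a\bar y$ is common to all agents and disappears in this projection, which gives the formula for $w^+$. Since $\eta=b/(96K^5)$, the bounds on $c^+$ follow for large $Q$.

On the orthogonal complement of $\mathbf 1$ and $\chi$, the norm of $I-\tau\mathcal L$ is at most $1-1/K+O(b)\le1-1/(2K)$. Therefore

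$$\|\xi^+\|\le\Big(1-\frac1{2K}\Big)44K^3bc+11K^2bc=\Big(1-\frac1{4K}\Big)44K^3bc\le44K^3bc^+ .$$

Similarly,

$$|g_i^+|\le\big(4K^2(1-b)+2K^2b+b\big)c\le4K^2(1-b/4)c\le4K^2c^+ .$$

Finally, $b^2R/2\le bc^+/Q$. Thus (10) holds at $k^+$. □

**Lemma 4.2.** (The minimizer stays in the bracket) Suppose that $F$ is $(K,e)$-bracketed around $x^*$ above scale $c_*$, and that

$$c_0\ge\max\Big\{2|m_0-x^*|_B,\ \max_i|\nabla f_i(x^*)|\Big\}.$$

Then there are iterations $0=k_0<k_1<\cdots$ such that Lemma 4.1 applies to each sweep $[k_t,k_{t+1}]$. The values at $k_t$ satisfy (10) and

$$|m_t-x^*|_B\le c_t\le c_0\exp(-\eta t). \tag{17}$$

The sequence continues up to and including the first $t$ with $c_t<c_*$. It is infinite if $c_*=0$.

*Proof.* As in [16, Corollary 4.1], we remove the momentum lag with an auxiliary variable, here $u_t=m_t-(a/b)\bar y_t$. Whenever (10) holds,

$$|u_t-m_t|_B\le K\cdot\frac1{16K^4}\cdot4K^2c_t=\frac{c_t}{4K}. \tag{18}$$

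We prove by induction that (10) holds at $k_t$, that $c_t\le c_0\exp(-\eta t)$, and that

$$|u_t|_B\le\Big(1-\frac1{4K}\Big)c_t . \tag{19}$$

Together with (18), these imply (17). They hold for $t=0$ by (9) and the choice of $c_0$. Assume that they hold up to $t$, that Lemma 4.1 applied to all earlier sweeps, and that $c_t\ge c_*$.

*Step 1: the direction of the sweep.* We claim that, for all $i$,

$$|A_i(m_t,w_t)-A_i(m_t,c_te)|\le c_t/\sqrt Q . \tag{20}$$

Put $t_1=\eta^{-1}\log\big(Q^3(3+Hc_0)\big)$ and $e_s=(-1)^sw_s/c_s$, so that $e_0=e$. By (12),

$$e_{s+1}=e_s+O(b/Q)(1+|e_s|),\qquad s<t.$$

Suppose $t\le t_1$. By induction on $s$, we have $|e_s|\le2$ for $s\le t$, and

$$|e_t-e|=O\Big(\frac{t_1b}Q\Big)=O\Big(\frac{\log(Q^3(3+Hc_0))}Q\Big)\le\frac1{K\sqrt Q},$$

where the last inequality follows from (7). Since $A_i$ is even and $\Lambda$-Lipschitz in $w$, this gives (20).

Suppose $t>t_1$. The linear term in the Taylor expansion of $\nabla f_i$ averages to zero, so $|A_i(m,w)-\nabla f_i(m)|\le H|w|^2/6$. Both $|w_t|$ and $c_t$ are at most $Qc_t$. The left side of (20) is therefore at most $HQ^2c_t^2\le c_t/Q$, by the choice of $t_1$. This proves the claim.

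By (17), $|m_t|\le Kc_t$. Hence $|A_i(m_t,w_t)|\le\Lambda(K+1)c_t+c_t\le2K^2c_t$. Thus (11) holds, and Lemma 4.1 defines $k_{t+1}$. It gives (10) at $k_{t+1}$ and the required bound on $c_{t+1}$.

*Step 2: the center.* Average the formula for $g_i^+$ in (12) with the weights $\pi_i$, and use the tracking identity and (20). This gives

$$u_{t+1}=u_t-aA(m_t,c_te)+O\big(bc_t/\sqrt Q\big).$$

Fix $\ell\in B$, and note that $|\ell|\le K$. We show that

$$\langle\ell,u_{t+1}\rangle\le\Big(1-\frac1{4K}\Big)c_t-3\eta c_t . \tag{21}$$

If $\langle\ell,m_t\rangle\ge(1-1/K)c_t$, then (6) gives

$$\langle\ell,u_{t+1}-u_t\rangle\le-\frac{ac_t}K+O\big(bc_t/\sqrt Q\big)\le-\frac{ac_t}{2K}=-3\eta c_t,$$

and (21) follows from (19). Otherwise, (18) gives $\langle\ell,u_t\rangle\le(1-3/(4K))c_t$. Since $u_{t+1}-u_t=O(bc_t)$ and $\eta\le b$, (21) holds in this case too.

Finally, $c_{t+1}\ge(1-3\eta)c_t$, so (21) implies (19) for $t+1$. □

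We call $F$ *separable in an orthonormal basis* $v_1,\dots,v_d$ if it is a sum of functions of the single coordinates $\langle v_j,x\rangle$. Algorithm 1 does not use this basis.

**Theorem 4.3.** (Local minima of any depth) Let Assumptions 2.1 and 2.2 hold, and let $F$ have quadratic growth (2). Suppose that $F$ is separable in an orthonormal basis with $\omega:=\min_j|\langle v_j,e\rangle|>0$. This is automatic for $d=1$, with $\omega=1$. Run Algorithm 1 with

$$K\ge\max\Big\{n^3,\Lambda,\frac4\mu,\frac1\omega\Big\},\qquad c_0\ge\max\Big\{\frac{2|m_0-x^*|}\omega,\ \max_i|\nabla f_i(x^*)|\Big\}.$$

Then, for all $i$ and $k$,

$$|x_i(k)-x^*|\le Q^2c_0\exp(-\eta hk/2). \tag{22}$$

For $0<\varepsilon<c_0$, all agents enter and remain in the $\varepsilon$-ball around $x^*$ after at most

$$3+192K^5Q^2\log(Q^2c_0/\varepsilon)$$

broadcasts each.

*Proof.* Write $F(x)=F(x^*)+\sum_jF_j(\langle v_j,x-x^*\rangle)$ with $F_j(0)=0$. By (2) and smoothness,

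$$\frac\mu2s^2\le F_j(s)\le\frac\Lambda2s^2 .$$

Put $\omega_j=|\langle v_j,e\rangle|$ and $B=\{\pm v_j/\omega_j:1\le j\le d\}$. Since $\sum_j\omega_j^2=1$, we have $|v|\le|v|_B\le|v|/\omega$.

We check (6) for $\ell=v_j/\omega_j$; the other sign is symmetric. The premise of (6) gives $\langle v_j,v\rangle=s\omega_jc$ with $1-1/K\le s\le1$. By (5),

$$\langle\ell,A(x^*+v,ce)\rangle=\frac{F_j((s+1)\omega_jc)-F_j((s-1)\omega_jc)}{2\omega_j^2c}\ge\frac c4\big(\mu(1+s)^2-\Lambda(1-s)^2\big)\ge\frac{\mu c}2 . \tag{23}$$

Here we used $(1+s)^2\ge9/4$ and $\Lambda/K^2\le\mu/4$. Thus $F$ is bracketed above scale $0$, and Lemma 4.2 applies for all $t$.

For $k_t\le k\le k_{t+1}$, Lemma 4.1 and (17) give

$$|x_i(k)-x^*|=O(Qc_t)\le\tfrac12Q^2c_0\exp(-\eta t).$$

Since $k\le2(t+1)/h$, this implies (22). Each agent broadcasts at most $1+2t$ times up to iteration $k_t$. Taking $t=\lceil\eta^{-1}\log(Q^2c_0/\varepsilon)\rceil$, with $\eta^{-1}=96K^5Q^2$, gives the count. □

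**Remark 4.4.** (a) If $e$ is uniform on the unit sphere, then $\mathbb P(|\langle v_j,e\rangle|\le s)\le s\sqrt d$. Hence $\omega\ge\delta d^{-3/2}$ with probability at least $1-\delta$. The numbers of iterations and broadcasts per digit of accuracy can then be taken polynomial in $n$, $d$, $\Lambda$, $1/\mu$, $1/\delta$ and $\log(3+Hc_0)$.

(b) Weak coupling is allowed. Let $F=F_0+\psi$, where $F_0$ is separable, satisfies (2) and has a $\Lambda$-Lipschitz gradient, and where $|\nabla\psi(x)|\le\mu\omega|x-x^*|/8$. Then $x^*$ is still the global minimizer. The segment in (6) lies within distance $2c$ of $x^*$, so $\psi$ lowers (23) by at most $\mu c/4$. The theorem therefore holds unchanged.

(c) Uniqueness of the global minimizer cannot simply be dropped. If two agents share an even double-well objective and $m_0=0$, then $x_1(k)=-x_2(k)$ for all $k$.

The second theorem needs no separability. It concerns the shallow local optima that motivated [16].

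**Theorem 4.5.** (Shallow local minima of any slope) Let Assumptions 2.1 and 2.2 hold. Suppose that

$$F(x)=\varphi(x)+\sum_{l=1}^Mr_l(\langle v_l,x\rangle),$$

where $\varphi$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, the $v_l$ are unit vectors not orthogonal to $e$, and the $r_l$ are $C^1$ functions with $|r_l|\le\Delta_l$ and $\Delta_l>0$. Let $x^*$ be a global minimizer of $F$, and put

$$\Delta_e=\sum_{l=1}^M\frac{\Delta_l}{|\langle v_l,e\rangle|},\qquad c_*=\sqrt{\Delta_e/L}.$$

Run Algorithm 1 with

$$K\ge\max\{n^3,\Lambda,20/\mu,20L^2/\mu^2\},\qquad c_0\ge\max\Big\{c_*,\ |m_0-x^*|,\ \max_i|\nabla f_i(x^*)|\Big\}.$$

Then, at iteration $k_t$ for some $t\le1+\eta^{-1}\log(c_0/c_*)$, the locally computable midpoints $o_i=\hat x_i-\frac12(\mathcal L\hat x)_i$ all satisfy

$$F(o_i)-F(x^*)\le400\,(L/\mu)^2\Delta_e .$$

*Proof.* Since $x^*$ minimizes $F$, we have $\varphi(x^*)-\min\varphi\le2\Delta_e$. Hence $|\nabla\varphi(x^*)|\le2\sqrt{L\Delta_e}=2Lc_*$.

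Let $c\ge c_*$. By (5), the ridge terms contribute at most $\Delta_e/c\le Lc$ to $A(x^*+v,ce)$. Averaging over the segment changes $\nabla\varphi$ by at most $Lc$. Therefore

$$\big|A(x^*+v,ce)-\big(\nabla\varphi(x^*+v)-\nabla\varphi(x^*)\big)\big|\le4Lc . \tag{24}$$

Put $\theta=20L/\mu\le K$ and $B=\{\nu/\theta:|\nu|=1\}$, so that $|v|_B=|v|/\theta$. For $\ell=\nu/\theta$, the premise of (6) gives $|v|\ge\theta c/2$ and $\big|\nu-v/|v|\big|\le\sqrt{2/K}$. By strong convexity,

$$\langle\nu,\nabla\varphi(x^*+v)-\nabla\varphi(x^*)\rangle\ge\big(\mu-L\sqrt{2/K}\big)|v|\ge\frac\mu2|v|\ge5Lc .$$

With (24), this gives $\langle\ell,A(x^*+v,ce)\rangle\ge Lc/\theta\ge c/K$. Thus $F$ is bracketed above scale $c_*$.

Apply Lemma 4.2, and take the first $t$ with $c_t<c_*$. The bound on $t$ follows from (17). The operator $I-\mathcal L/2$ annihilates $\chi$, so (10) gives $|o_i-m_t|=O(bc_t)\le c_t$. Hence $|o_i-x^*|\le(\theta+1)c_*$. Smoothness of $\varphi$ now yields

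$$F(o_i)-F(x^*)\le2(\theta+1)Lc_*^2+\tfrac12(\theta+1)^2Lc_*^2+2\Delta_e=\tfrac12(\theta+3)^2\Delta_e\le\theta^2\Delta_e .\qquad\square$$

The slopes and curvatures of the ridges affect the gains and the running time, but not this error. Theorem 4.5 makes no claim about later iterations.

## 5. COMPARISON AND EXAMPLE

Setting $\sigma=0$ makes every agent broadcast at every iteration. We show that this destroys the global guarantee.

**Proposition 5.1.** Let Assumptions 2.1 and 2.2 hold, let $F$ be bounded below, and let $m_0$ be a strict local minimizer of $F$. Fix $K\ge\max\{n^3,\Lambda\}$, $c_0$, $e$ and a neighborhood $U$ of $m_0$. Use (8) and (9), except that $\sigma=0$. Then, for all sufficiently large $Q$, the average $\bar x(k)=\sum_i\pi_ix_i(k)$ stays in $U$ for all $k$.

*Proof.* In this proof, $C$ denotes constants independent of $Q$ and of the horizon $T$. Bars denote $\pi$-averages, and tildes denote deviations from them. Put $[v]_T=\big(h\sum_{k=0}^T\|v(k)\|^2\big)^{1/2}$. By Young's convolution inequality, a recursion $\|v(k+1)\|\le(1-h\lambda)\|v(k)\|+h\|f(k)\|$ with $0<h\lambda\le1$ implies

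$$[v]_T\le\lambda^{-1/2}\|v(0)\|+\lambda^{-1}[f]_{T-1}. \tag{25}$$

Let $D(k)=(g(k+1)-g(k))/h$. Since now $\hat z=z$, applying (25) with $\lambda=1/K$ gives

$$[\tilde x]_T\le C(1+a[\tilde y]_T),\qquad[\tilde y]_T\le C(Q+[D]_{T-1}).$$

Split $g$ into its responses to the inputs $\nabla f_i(\bar x)$ and $\nabla f_i(x_i)-\nabla f_i(\bar x)$, and split $D=D'+D''$ accordingly. We have $\|D'(0)\|\le Cb$ and

$$\|D'(k)\|\le(1-hb)\|D'(k-1)\|+hb\Lambda a|\bar g(k)|,$$

so $[D']_{T-1}\le C+\Lambda a[\bar g]_{T-1}$ by (25). The momentum filter has gain at most one, so $[D'']_{T-1}\le2b\Lambda[\tilde x]_T$. Since $aQ\le1$, for large $Q$ these bounds combine to

$$[\tilde x]_T\le C\big(1+a^2[\bar g]_{T-1}\big). \tag{26}$$

The averages satisfy $\bar x(k+1)=\bar x(k)-\alpha\bar g(k)$ and

$$\bar g(k+1)=(1-\beta)\bar g(k)+\beta\big(\nabla F(\bar x(k+1))+\epsilon_k\big),\qquad|\epsilon_k|\le\Lambda\|\tilde x(k+1)\| .$$

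Let $V(k)=F(\bar x(k+1))+\frac\alpha{2\beta}|\bar g(k)|^2$, so that $V(0)=F(m_0)$. Smoothness and $\alpha\Lambda\le1/2$ give

$$V(k+1)-V(k)\le-\frac\alpha2|\bar g(k)|^2-\frac\alpha4|\bar g(k+1)|^2+\alpha|\epsilon_k||\bar g(k+1)|\le-\frac\alpha2|\bar g(k)|^2+\alpha|\epsilon_k|^2 .$$

Summing and using (26), we obtain for large $Q$

$$V(T)\le F(m_0)-\frac a2[\bar g]_{T-1}^2+Ca\big(1+a^4[\bar g]_{T-1}^2\big)\le F(m_0)+Ca .$$

Thus $F(\bar x(k))\le F(m_0)+Ca$, and each step of $\bar x$ has length at most $C\sqrt{\alpha\beta}$. Choose a closed ball around $m_0$ in $U$ on which $m_0$ is the only minimizer. On an outer shell of this ball, $F-F(m_0)$ has a positive lower bound. For large $Q$, the average can neither enter the shell nor jump over it. □

**Example 5.2.** Let $0<\epsilon<1/2$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $[-1,1]$. Define

$$f(s)=\Big(1-\phi\Big(\frac{s-1}\epsilon\Big)\Big)\frac{s^2}2+\phi\Big(\frac{s-1}\epsilon\Big)\Big(\frac{(s-1)^2}2-1\Big).$$

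This is the parabola $s^2/2$ with a narrow well at $s=1$. Both parabolas in the definition are at least $-1+(s-1)^2/4$, so $f$ satisfies (2) with $\mu=1/2$.

For any orthonormal basis, let all agents have the objective $F(x)=\sum_jf(\langle v_j,x\rangle)$. It has at least $2^d$ strict local minima. One is the origin, while the global minimizer $\sum_jv_j$ lies at distance $\sqrt d$ from it. Start with $m_0=0$. By Theorem 4.3, with a random direction and with high probability, Algorithm 1 converges to the global minimizer at a cost per digit that is polynomial in $n$, $d$ and $1/\epsilon$. By Proposition 5.1, for large $Q$, communication at every iteration leaves the average near the origin, with an optimality gap close to $d$.

## 6. CONCLUSION

Near its critical threshold, ET-DMGing sweeps a shrinking segment and averages the gradient uniformly along it. For smooth local objectives and the two-state initialization (9), this gives exact linear convergence to the global minimizer of scalar and rotated separable objectives with quadratic growth. It also gives a slope-independent error for strongly convex objectives with bounded ridge perturbations. On such problems, communicating less can lead to a better solution than communicating at every iteration.

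Some structure is needed for polynomial bounds in high dimension, because a narrow well can be hidden in exponentially many places [10]. It remains open how far separability can be relaxed, and whether the two-group pattern forms by itself from generic initial states.
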